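# Autonomous Exploration in Changing Environments: A Unified Formulation and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration, an agent must discover the states that are incrementally reachable within $L$ steps and learn to reach each of them within $(1+\varepsilon)L$ steps. When the dynamics can change, performance is measured by the number of steps at which the agent lacks this knowledge. The existing bound is quadratic in the number of changes, and the optimal rate has been open. We determine it up to logarithmic factors. With $A$ actions and $S_f$ relevant states in the $f$-th environment, it is $\sum_f LS_fA/\varepsilon^2$. The same algorithm is optimal under gradual change. With at most $S$ relevant states, a total variation of $\Delta$ costs $(1+\Delta L/\varepsilon)LSA/\varepsilon^2$ steps, and the fastest drift that can be followed without interruption is $\varepsilon^3/(L^2SA)$ per step. The algorithm knows neither the amount of change nor the number of states. Its main component is an exploration routine that remains sample-optimal when the transitions it reuses are not identically distributed.

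## 1 Introduction

An agent without a reward signal can still prepare for future tasks by learning to navigate its surroundings. Lim and Auer [9] formalized this as autonomous exploration. The state space may be infinite, and the agent must master the part that can be reached incrementally from an initial state. For a long-lived agent, doing so once is not enough, because passages open and close and actuators wear out.

Most of the theory concerns a fixed environment. Let $S$ be the number of states incrementally reachable within $(1+\varepsilon)L$ steps. Following [9, 14], Cai et al. [2] proved a lower bound of $\Omega(LSA/\varepsilon^2)$, together with an upper bound that counts the states within radius $2L$. Chen et al. [3] obtained $\widetilde O(LS\Gamma A/\varepsilon^2+LS^2A/\varepsilon+L^3S^2A)$, where $\Gamma$ is a branching factor, and removed $\Gamma$ under an identifiability assumption.

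Gajane et al. [6] introduced the non-stationary problem. Their measure is the number of *exploration steps*, at which the agent's policies are inadequate for the current dynamics. For $F$ successive environments, their bound is $(\sum_{f\le F}L^3S_fA/\varepsilon^3)^2$ up to logarithmic factors, and they leave lower bounds open. Tarbouriech et al. [14] also list this setting as a direction for further work. To our knowledge, it has remained unknown whether the quadratic growth is necessary. A bound in terms of $F$ also says nothing about an environment that changes slightly at every step.

**Contributions.** We formulate a tracking problem that covers abrupt changes, bounded total variation and bounded speed. We solve it with a meta-algorithm, Relay, and a drift-tolerant subroutine, Survey. We then prove lower bounds that match in all three models up to logarithmic factors. In particular, the optimal cost is linear in the number of changes, and each environment is charged only for its own size. Our logarithmic factors involve the horizon, and we show that no guarantee can be independent of it.

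## 2 Preliminaries

**Definitions.** Let $\mathcal S$ be a countable state space with initial state $s_0$. The action set has size $A\ge2$ and contains an action RESET that always leads to $s_0$. The other actions form the set $\mathcal A_+$. For a kernel $P$ and a pair $z=(s,a)$, we write $P_zf$ for the mean of $f$ at the next state. For $X\subseteq\mathcal S$, let
$$d_X(P,P')=\sup_{s\in X,\,a\in\mathcal A_+}\mathrm{TV}(P_{s,a},P'_{s,a}),\qquad d=d_{\mathcal S}.$$

Policies may be randomized and history-dependent. A policy is *restricted to* $X$ if it plays RESET outside $X$. It *reaches $g$ within $L$* if its expected hitting time of $g$ from $s_0$ is at most $L$. The incrementally controllable set $\mathcal S_L(P)$ is the smallest set $X\ni s_0$ that contains every state reached within $L$ by a policy restricted to $X$. This set is finite. It can be listed as $g_0=s_0,g_1,\dots$ so that each $g_j$ is reached within $L$ by a policy restricted to $\{g_0,\dots,g_{j-1}\}$ ([9, Proposition 6], [3, Lemma 1]).

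Fix $L\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and a horizon $T\ge2$. An *atlas* is a finite set of states with one policy for each. It is *valid for $P$* if it contains every $g\in\mathcal S_L(P)$, with a policy that reaches $g$ within $(1+\varepsilon)L$ under $P$.

The environment is an unknown sequence $P_1,\dots,P_T$, fixed in advance. The agent starts at $s_0$. At step $t$, it publishes an atlas, takes an action, and moves according to $P_t$. Following [6], step $t$ is an *exploration step* if the atlas is not valid for $P_t$. Let $\mathcal E$ be the number of exploration steps. We write $\mathcal S^\star_t=\mathcal S_{(1+\varepsilon)L}(P_t)$.

**Three models of change.** In each of the following problems, the aim is to make $\mathcal E$ small with probability $1-\delta$. The first is the problem of [6].

**Problem 1 (Abrupt changes).** The kernel is constant on each of at most $F$ consecutive segments, and $|\mathcal S_t^\star|\le S_f$ on segment $f$.

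The other two allow the kernel to change at every step.

**Problem 2 (Variation budget).** We have $\sum_td(P_t,P_{t+1})\le\Delta$, and $|\mathcal S_t^\star|\le S$ for all $t$.

**Problem 3 (Bounded speed).** We have $d(P_t,P_{t+1})\le\nu$ and $|\mathcal S_t^\star|\le S$ for all $t$.

## 3 Problem Formulation

We ask the agent to be correct whenever the recent past resembles the present on the states that currently matter.

**Problem 4 (Tracking).** Let $\eta>0$, and let $W$ be a nondecreasing integer-valued function. Put $W_t=W(|\mathcal S_t^\star|)$. Step $t$ is *settled* if $t>W_t$ and
$$d_{\mathcal S_t^\star}(P_{t'},P_t)\le\eta\qquad\text{for all } t-W_t\le t'<t.$$
With probability at least $1-\delta$, no settled step may be an exploration step.

**Importance of the tracking problem.** One solution of Problem 4 handles all three models without being told which applies.

**Theorem 3.1.** *Suppose an agent solves Problem 4 with parameters $(\eta,W)$. With probability at least $1-\delta$, it has*

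1. *$\mathcal E\le\sum_fW(S_f)$ in Problem 1;*
2. *$\mathcal E\le(1+\Delta/\eta)W(S)$ in Problem 2;*
3. *no exploration step after time $W(S)$ in Problem 3, provided $\nu\le\eta/W(S)$.*

The proof is in Appendix B. The optimal rates require $W(S)\approx LSA/\varepsilon^2$ and $\eta\approx\varepsilon/L$ simultaneously.

**Difficulties and assumptions.** The agent is given only the actions and $L,\varepsilon,\delta,T$. The first difficulty is that the right window length is unknown and varies over time. An attempt to chart a large environment must not delay the charting of a small one that replaces it.

The second difficulty is statistical. A window may contain far fewer than $S$ samples per pair, so the same samples must serve many adaptively chosen goals. Under drift, the law of a sample depends on when it was taken, which depends on all earlier samples. Coupling the data to a fixed kernel leaves about $\eta W\approx SA/\varepsilon$ disagreements. This is too many to ignore, and a direct union bound over them loses a factor of $1/\varepsilon$.

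## 4 Method

Relay deals with the first difficulty and leaves the second to a subroutine. The subroutine works in *slots* of $M+1$ steps that begin and end at $s_0$. At the beginning of any slot, it may halt and return an atlas.

**Definition 4.1 (Tolerant subroutine).** Let $N(S)\ge\max\{2,S\}$ be nondecreasing and integer-valued. A subroutine is *$(\eta,N)$-tolerant* if the following holds for every kernel $P$ such that $\mathcal S^\star=\mathcal S_{(1+\varepsilon)L}(P)$ has size $S\le T$. Give it any fixed schedule of slots in $[1,T]$, with any fixed kernels satisfying $d_{\mathcal S^\star}(P_t,P)\le\eta$ during those slots. Then, with probability at least $1-\delta/T^2$,

- (a) any atlas it returns is valid for $P$, and
- (b) it halts in one of its first $N(S)$ slots, if it receives that many.

**Algorithm 1: Relay**

1. Divide time into slots and assign them cyclically to $R=\lceil\log_2T\rceil$ tracks.
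2. On track $j\in\{1,\dots,R\}$, start a fresh run of the subroutine every $2^j$ slots of that track. The previous run receives no further slots. Runs share no data.
3. Play RESET in all unused steps.
4. Among all runs that have halted, publish the atlas of the one that *started last*. Until a run halts, publish an empty atlas.

**Connections to restarting methods.** Gajane et al. [6] also interleave independent runs, but they alternate between building a hypothesis and checking it. Relay performs no change test. Its geometric schedule is borrowed from adaptive online learning [4, 7]. Since an atlas is ranked by the age of the oldest data behind it, a slow run cannot overwrite more recent knowledge.

**Validity of Relay.** The unknown window length costs only a logarithmic factor.

**Theorem 4.2.** *With an $(\eta,N)$-tolerant subroutine, Relay solves Problem 4 with tolerance $\eta$ and $W(S)=(3RN(S)+1)(M+1)$.*

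The proof is in Appendix C.

## 5 A Drift-Tolerant Subroutine

We use the parameters
$$\alpha=\frac{\varepsilon}{100},\quad B=(1+3\alpha)(L+1),\quad \lambda=\frac\alpha B,\quad \rho=(1+28\alpha)B,\quad \bar H=\lceil2\rho\ln(1/\alpha)\rceil,$$
$$\xi=\frac{TA(L+1)}{\alpha\delta},\quad \iota=\lceil8\ln\xi\rceil,\quad m=\Big\lceil\frac{\iota^3}{\alpha^2}\Big\rceil,\quad M=\lceil(1+25\alpha)mB\rceil,\quad \eta=\frac{\alpha}{4000\,\iota^2B}.$$
They satisfy
$$\iota\ge48,\qquad M\le(1+26\alpha)mB,\qquad \rho-1\le(1+\varepsilon)L,\qquad \rho+\bar H\le\iota B/2. \tag{1}$$

### 5.1 Planning with a Stopping Penalty

**Uncertainty weights.** Survey maintains a set $K$ of charted states. For each $z\in K\times\mathcal A_+$, it cuts the observed successors into consecutive blocks of sizes $n_0,n_0,2n_0,2n_0,4n_0,4n_0,\dots$, where $n_0=2\iota$. The two blocks of size $n_02^j$ are called $(z,j,0)$ and $(z,j,1)$.

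The *level* of $z$ is the largest $j$ for which both blocks are complete. We set $n(z)=n_02^j$ and $w(z)=n_0/n(z)$. If there is no such $j$, we set $n(z)=0$ and $w(z)=1$. Uncertainty enters planning through the discount
$$\gamma(z)=\max\{0,\,1-w(z)/\alpha\}.$$

**Planner.** Let $\mathbb V=(\alpha\mathbb Z\cap[0,2B])\cup\{2B\}$, and let $\lceil x\rceil_{\mathbb V}$ be the least element of $\mathbb V$ that is at least $\min\{x,2B\}$. For a goal $g\notin K$, fix the boundary values $V(g)=B$ and $V=2B$ outside $K\cup\{g\}$. Thus giving up costs $B$ more than succeeding.

Given costs $c\ge0$ and a model $\widehat P$, let $\mathrm{Plan}(K,g,c,\widehat P)$ be the least solution of
$$V(s)=\Big\lceil\min_{a\in\mathcal A_+}\big\{c(s,a)+\gamma(s,a)\widehat P_{s,a}V\big\}\Big\rceil_{\mathbb V},\qquad s\in K. \tag{2}$$
The right side is a monotone map on the finite set $\mathbb V^K$, so iteration from zero finds this solution. We also allow a dummy goal $\bot\notin\mathcal S$, which is never reached.

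### 5.2 Survey Algorithm

**Algorithm 2: Survey**

Start with $K=\{s_0\}$ and an arbitrary policy for $s_0$. In each slot, do the following.

1. For every $z\in K\times\mathcal A_+$, flip a fresh fair coin $\sigma(z)\in\{0,1\}$. Let $\widehat P_z$ be the empirical law of block $(z,j,\sigma(z))$, where $j$ is the level of $z$. If $n(z)=0$, then $\gamma(z)=0$ and no model is needed.
2. The *candidates* are $\bot$ and the states outside $K$ that this run has observed at least twice. Choose a candidate $g$ for which $V=\mathrm{Plan}(K,g,1,\widehat P)$ has $V(s_0)\le2B-1$. If there is none, halt and return $K$ with its policies.
3. Let $\pi$ take a minimizing action in (2) at states $s\in K$ with $V(s)<2B$. Let it play RESET everywhere else, including at $g$.
4. Play one *round* by following $\pi$, with $w$ held fixed. A *trip* ends each time $\pi$ resets at $g$. After each step, end the round at the first of these conditions that holds:
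   - *abort:* the weights $w(z)$ of the non-reset steps in this round sum to at least 1;
   - *success:* $m$ trips are complete;
   - *timeout:* $M$ steps have been taken.
5. After a success, let $\tau_1,\dots,\tau_m$ be the hitting times of $g$ in the trips. Choose an integer $0\le H<\bar H$ with
$$\frac1m\sum_{i=1}^mY_H(\tau_i)\ge\alpha B,\qquad Y_H(\tau)=\rho\,\mathbf 1\{\tau\le H\}-\min\{\tau,H\}-1. \tag{3}$$
Add $g$ to $K$ with the policy "follow $\pi$ for $H$ steps, reset, and repeat."
6. Store the new observations and fill the rest of the slot with RESET.

**Connections to earlier techniques.** Alternating between planning and testing goes back to [9]. Bonuses of order $1/n$ were used by Ménard et al. [12], and step 5 is a fixed-cutoff restart in the sense of Luby et al. [11]. The analysis uses leave-one-state-out arguments [1, 10] and a union bound over histories of doubled counts, as in Zhang et al. [15].

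Two further steps handle the dependence described in Section 3. First, the coin flips let us bound the *total* overfitting of all pairs by the description length of the run. Second, we compare $V$ with a reference plan computed from drift-free data, in the spirit of variance reduction [13]. The reference plan has a short description. The difference between the plans has a long one, but it is only $O(\varepsilon L)$ in size.

**Theoretical results.** The following theorem is proved in Appendices D and E.

**Theorem 5.1.** *Survey is $(\eta,N)$-tolerant with $N(S)=25SA\iota^2$.*

Since $R\le\iota$ and $M=O(L\iota^3/\varepsilon^2)$, Theorems 3.1, 4.2 and 5.1 give the main result.

**Theorem 5.2.** *Relay with Survey solves Problem 4 with $W(S)=O(LSA\iota^6/\varepsilon^2)$ and $\eta=\Omega(\varepsilon/(L\iota^2))$. Consequently, each of the following holds with probability at least $1-\delta$.*

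1. *In Problem 1, $\mathcal E=O\big(\iota^6\sum_fLS_fA/\varepsilon^2\big)$.*
2. *In Problem 2, $\mathcal E=O\big(\iota^8(1+\Delta L/\varepsilon)LSA/\varepsilon^2\big)$.*
3. *In Problem 3, there is no exploration step after time $W(S)$ if $\nu\le c\,\varepsilon^3/(L^2SA\iota^8)$, where $c>0$ is universal.*

## 6 Lower Bounds

Together with the trivial bound $\mathcal E\le T$, all three guarantees are tight up to logarithmic factors.

**Theorem 6.1.** *There are universal constants $c,C>0$ with the following property. Let $A\ge3$, $L\ge4$ and $\varepsilon\le1/160$. Let $S$ and all $S_f$ lie between $3$ and $(A-1)^{\lfloor L/2\rfloor}$. For every agent and each item below, there is an environment in which the stated inequality holds with probability at least $1/7$.*

1. *In Problem 1, $\mathcal E\ge c\min\{T,\ \sum_fLS_fA/\varepsilon^2\}$.*
2. *In Problem 2, $\mathcal E\ge c\min\{T,\ (1+\Delta L/\varepsilon)LSA/\varepsilon^2\}$.*
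3. *In Problem 3, $\mathcal E\ge T/32$, provided $\nu\ge C\varepsilon^3/(L^2SA)$ and $T\ge CLSA/\varepsilon^2$.*

Some dependence on the horizon is necessary even with a single change.

**Theorem 6.2.** *Let $A,L,\varepsilon$ be as above, and let $T\ge200$. Suppose an agent has $\mathcal E\le n$ with probability at least $0.9$ in every two-state environment with at most one change, where $n$ is an integer. Then $n+1\ge\min\{T^{1/4},\,cL\varepsilon^{-2}\ln T\}$.*

Both proofs are in Appendix F.

## 7 Conclusion

We determined the cost of autonomous exploration in changing environments up to logarithmic factors. Each abrupt change costs one exploration of the new environment. Under gradual change, every $\varepsilon/L$ of accumulated variation costs the same amount in the worst case. Below a critical speed of order $\varepsilon^3/(L^2SA)$, the agent can keep a valid atlas at all times after its first exploration. A single algorithm attains all three guarantees.

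# Appendices

## A Limitations

The environment is oblivious, and the agent needs an upper bound on $T$, which enters only through logarithms. As in [6], the returned policies are guaranteed a hitting time of $(1+\varepsilon)L$. We do not claim the stronger goal-wise optimality studied in [3, 14]. The policies use a step counter. The constants and logarithmic exponents are not optimized, and the upper and lower bounds differ by powers of $\iota$.

## B Proof of Theorem 3.1

It suffices to count unsettled steps. In Problem 1, only the first $W(S_f)$ steps of segment $f$ can be unsettled.

For the other two problems, put $W=W(S)$. By the triangle inequality, an unsettled step $t>W$ satisfies
$$\sum_{r=t-W}^{t-1}d(P_r,P_{r+1})>\eta.$$
Each term appears in at most $W$ such sums, so Problem 2 has at most $W\Delta/\eta$ such steps. Problem 3 has none when $\nu W\le\eta$. ∎

## C Proof of Theorem 4.2

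Fix a settled step $t$, and put $N=N(|\mathcal S_t^\star|)$. Since $T\ge t>W_t>3N$, we have $|\mathcal S_t^\star|\le T$.

Apply Definition 4.1 with $P=P_t$ to each run that starts in $[t-W_t,t]$. For this purpose we may replace all kernels after time $t$ by $P_t$, which does not affect the atlas published at $t$. There are at most $T^2$ pairs consisting of a step and a run. Hence (a) and (b) hold for all of them with probability at least $1-\delta$.

Choose $j$ with $N\le2^j<2N$. Then $1\le j\le R$. The interval $[t-W_t,t-1]$ contains $3RN$ consecutive complete slots, and $3N$ of them belong to track $j$. Some run on this track therefore starts in the interval and receives $N$ slots within it. By (b), it halts.

The atlas published at $t$ comes from a run that started no earlier than this one. By (a), it is valid for $P_t$. ∎

## D Preliminary Lemmas

### D.1 Properties of the planner

**Lemma D.1.** *Let $V=\mathrm{Plan}(K,g,c,\widehat P)$.*

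1. *For all $z=(s,a)\in K\times\mathcal A_+$, we have $V(s)\le c(z)+\alpha+\gamma(z)\widehat P_zV$. If $V(s)<2B$ and $a$ is minimizing, then $V(s)\ge c(z)+\gamma(z)\widehat P_zV$.*
2. *Let $G\ge0$ dominate the boundary values. Suppose each $s\in K$ has either $G(s)\ge2B$ or a pair $z=(s,a)$ with $c(z)+\alpha+\gamma(z)\widehat P_zG\le G(s)$. Then $V\le G$.*
3. *Let $V^{s,v}$ be the least solution of (2) after the equation at $s$ is replaced by $V(s)=v$. Then $V^{s,v}$ does not use the model at $s$, and $V=V^{s,V(s)}$.*

*Proof.* Part 1 follows from the rounding rule. For part 2, every iterate starting from zero stays below $G$.

For part 3, let $V'=V^{s,V(s)}$. Since $V$ solves the modified equations, $V'\le V$. By monotonicity, the original update of $V'$ at $s$ is at most $V(s)=V'(s)$. At all other states, the update equals $V'$. The original iterates therefore stay below $V'$, and $V\le V'$. ∎

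### D.2 A decoupling inequality

Let $\mathcal Z$ be finite. Let $\mathcal B$ be the set of triples $b=(z,j,i)$ with $z\in\mathcal Z$, $0\le j<\iota$ and $i\in\{0,1\}$. Let $X=(X_b)_{b\in\mathcal B}$ have independent coordinates. A vector $\sigma\in\{0,1\}^{\mathcal Z}$ *selects* the blocks $(z,j,\sigma(z))$. We write $\Pr_\sigma$ for the uniform law on such vectors.

**Lemma D.2.** *For each $b=(z,j,i)$, let $f_b(X,\sigma)\ge1$ be a function that does not depend on $\sigma(z)$. Suppose that, for each $\sigma$, it depends on $X$ only through $X_b$ and the selected blocks of pairs $z'\ne z$. Suppose also that its mean over $X_b$ is always at most $Q$. Define*
$$u_b(X)=\max\{u:\ \Pr\nolimits_\sigma[\ln f_b(X,\sigma)\ge u]\ge e^{-\iota}\}.$$
*Then $\Pr_\sigma[\ln f_b>u_b]\le e^{-\iota}$. Moreover, for every $x>0$, with probability at least $1-e^{-x}$,*
$$\sum_bu_b(X)\le|\mathcal B|(3\ln Q+2\iota)+6\iota x.$$

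*Proof.* The first claim holds because $\sigma$ takes finitely many values and $u_b$ is maximal. The second has two steps, the first of which is a Hölder-type argument in the spirit of [5].

*Step 1: holding out blocks.* Give each $z$ an independent uniform colour among $J=\iota+1$ colours, and draw an independent uniform vector $\sigma'\in\{0,1\}^{\mathcal Z}$. Let $\bar f_b$ be the average of $f_b(X,\sigma)$ over the vectors $\sigma$ that agree with $\sigma'$ on colour 1. Call $(z,j,i)$ *held out* if $z$ has colour 1 and $i\ne\sigma'(z)$.

If $b$ is held out, then $\bar f_b$ depends on no other held-out block. Conditioning on the blocks that are not held out gives
$$\mathbb E_X\prod_{b\text{ held out}}(\bar f_b/Q)\le1.$$
Let $\mathbb E'$ average over the colours and $\sigma'$. For fixed $X$, the event that $b$ is held out has probability $1/(2J)$ and is independent of $\bar f_b$. Jensen's inequality therefore gives
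$$\mathbb E_X\exp\Big(\frac1{2J}\sum_b(\mathbb E'\ln\bar f_b-\ln Q)\Big)\le1.$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_b\mathbb E'\ln\bar f_b\le|\mathcal B|\ln Q+2Jx. \tag{4}$$

*Step 2: passing to quantiles.* Fix $X$, $b$ and the colours. Let $E=\{\sigma:\ln f_b\ge u_b\}$ and $\beta=e^{-\iota}/(2J)$. Let $E_r$ be the event that the conditional probability of $E$, given the coordinates of colour $r$, is at least $\beta$.

The events $E_r$ are independent, and $\Pr_\sigma[E\setminus E_r]\le\beta$. Hence
$$e^{-\iota}\le\Pr\nolimits_\sigma[E]\le J\beta+\prod_r\Pr\nolimits_\sigma[E_r].$$
By the AM–GM inequality, the average of $\Pr_\sigma[E_r]$ over $r$ is at least $(e^{-\iota}/2)^{1/J}\ge1/e$.

The colours are symmetric, so $\bar f_b\ge\beta e^{u_b}$ with probability at least $1/e$ over the colours and $\sigma'$. Since $\bar f_b\ge1$ always,
$$u_b\le e\,\mathbb E'\ln\bar f_b+\ln(1/\beta).$$
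Sum over $b$ and use (4), $\ln(1/\beta)\le2\iota$ and $2eJ\le6\iota$. ∎

## E Proof of Theorem 5.1

Fix $P$, $\mathcal S^\star$, $S\le T$, the slots and the kernels as in Definition 4.1. Put $\mathcal Z=\mathcal S^\star\times\mathcal A_+$ and $N=25SA\iota^2$. For the analysis, stop the run if it adds a state outside $\mathcal S^\star$. Lemma E.1 shows that this is unlikely. All levels are below $\iota$, since the run takes at most $T$ steps.

An event is *exceptional* if its probability is at most $\xi^{-8}$. Note that $e^{-\iota}\le\xi^{-8}$. We count the exceptional events in Section E.6.

### E.1 Coupling with a fixed kernel

For each $z\in\mathcal Z$, draw an independent i.i.d. *tape* with law $P_z$. At the $i$-th visit to $z$, generate the actual successor from the $i$-th tape entry by a maximal coupling, using fresh randomness. The history now includes the tape entries used so far. Given this history, the successor has the correct law, and it differs from the tape entry with probability at most $\eta$. We call such a difference a *mismatch*.

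The number of mismatches in at most $n$ predictably chosen steps has exponential moment at most $e^{(e-1)\eta n}$. Outside exceptional events, therefore,

- every block of size $n$ has at most $2\eta n+\iota$ mismatches, and
- the first $N$ rounds have at most $2\eta NM+\iota$ mismatches.

Let $\widehat P^\circ$ be the model formed from the selected *tape* blocks. If $f$ has values in $[0,2B]$ and $n(z)>0$, then
$$|\widehat P_zf-\widehat P_z^\circ f|\le2B\big(2\eta+\iota/n(z)\big)\le\alpha+Bw(z). \tag{5}$$
Define $\kappa(z)=\alpha+\alpha B(1-\gamma(z))=\alpha+B\min\{w(z),\alpha\}$. Since $\gamma(z)=0$ when $w(z)\ge\alpha$, every pair satisfies
$$\gamma(z)\,|\widehat P_zf-\widehat P_z^\circ f|\le\kappa(z). \tag{6}$$

### E.2 Accepted policies are valid

**Lemma E.1.** *After a success, a cutoff satisfying (3) exists. Outside exceptional events, every stored policy reaches its goal within $(1+\varepsilon)L$ under $P$, and $K\subseteq\mathcal S^\star$.*

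*Proof.* Let $p_H$ be the fraction of trips with $\tau_i>H$, and put
$$r_H=\rho-\frac1m\sum_i(\min\{\tau_i,H\}+1).$$
The trips take at most $M$ steps in total, so $r_H\ge2\alpha B$ by (1). Also $r_{H+1}=r_H-p_H$, and the average in (3) equals $r_H-\rho p_H$.

If (3) fails at $H$, then $p_H>r_H/(2\rho)$. If it fails at every $H<\bar H$, then
$$r_{\bar H}<\rho\big(1-1/(2\rho)\big)^{\bar H}\le\alpha\rho<2\alpha B,$$
which is a contradiction.

Next, condition on the start of a round, including the choice of $\pi$. Fix $H<\bar H$ such that $\mathbb E_PY_H(\tau)<0$, where $\tau$ is the hitting time under $\pi$. If the round ends without success, simulate its unfinished and remaining trips under $P$, for at most $H$ steps each. This defines all $m$ scores in (3).

A score depends on at most $H$ transitions and lies in an interval of length $\rho+\bar H\le\iota B/2$. Its conditional mean is therefore at most $\eta(\iota B/2)^2\le\alpha B/2$. By the Azuma–Hoeffding inequality, (3) holds with probability at most $\exp(-2m\alpha^2/\iota^2)\le e^{-\iota}$.

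Outside these events, the chosen cutoff has $\mathbb E_PY_H(\tau)\ge0$. By Wald's identity, the stored policy has expected hitting time
$$\frac{\mathbb E_P[\min\{\tau,H\}+1]}{\Pr_P[\tau\le H]}-1\le\rho-1\le(1+\varepsilon)L.$$
It is restricted to $K$, so induction gives $g\in\mathcal S^\star$. ∎

### E.3 The run does not halt too early

**Lemma E.2.** *Outside exceptional events, Survey halts only when $\mathcal S_L(P)\subseteq K$.*

*Proof.* Fix the listing $g_0,g_1,\dots$ of $\mathcal S_L(P)$ from Section 2. For $j\ge1$, let $h(s)$ be the least expected hitting time of $g_j$ from $s$ under $P$, among policies restricted to $\{g_0,\dots,g_{j-1}\}$. Put $\bar h=1+h(s_0)\le L+1$.

The Bellman equation gives $h\le\bar h$. It also shows that each $s\ne g_j$ with $h(s)<\bar h$ lies in $\{g_0,\dots,g_{j-1}\}$ and has a non-reset pair $z=(s,a)$ with $P_zh=h(s)-1$. Fix one such pair for each such state. Define
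$$\psi(x)=\lambda^{-1}\ln\big(1+(e^\alpha-1)x/\bar h\big),\qquad G=B+\psi(h).$$
The function $\psi$ maps $[0,\bar h]$ onto $[0,B]$. On this interval,
$$\psi'\ge\frac{B(1-e^{-\alpha})}{\alpha\bar h}\ge(1+3\alpha)(1-\alpha/2)\ge1+2\alpha.$$
In particular, $G(s_0)\le2B-1$.

The function $G$ is deterministic, and $e^{\lambda G}$ is affine in $h$. Apply Chernoff's bound to every tape block of the fixed pairs. Outside exceptional events,
$$\widehat P_z^\circ G\le\frac1\lambda\ln P_ze^{\lambda G}+\frac{\iota}{\lambda n(z)}=B+\psi(h(s)-1)+\frac{w(z)}{2\lambda}\le G(s)-1-2\alpha+\frac{w(z)}{2\lambda}. \tag{7}$$

Suppose $g_j$ is the first listed state missing from $K$. If it is a candidate, take $g=g_j$ and $G'=G$. Otherwise take $g=\bot$, and obtain $G'$ from $G$ by raising the value at $g_j$ to $2B$. In the second case $g_j$ has been observed at most once. In both cases, $\widehat P_zG'\le\widehat P_zG+Bw(z)$ whenever $n(z)>0$.

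Consider one of the fixed pairs $z=(s,a)$. If $\gamma(z)=0$, then $1+\alpha\le B\le G'(s)$. Otherwise, $G'\ge B$ gives $\gamma(z)\widehat P_zG'\le\widehat P_zG'-w(z)/\lambda$. Then (5) and (7) yield
$$1+\alpha+\gamma(z)\widehat P_zG'\le G'(s)+2Bw(z)-\frac{w(z)}{2\lambda}\le G'(s).$$
All other states of $K$ have $G'=2B$. By Lemma D.1(2), the plan for $g$ has $V(s_0)\le G'(s_0)\le2B-1$, so the run does not halt. ∎

### E.4 A timeout requires overfitting

Fix a round with goal $g$ and plan $V$, and assume the mismatch bounds for its selected blocks. Define the *reference plan* and the difference
$$U=\mathrm{Plan}(K,g,1+\kappa,\widehat P^\circ),\qquad D=V-U.$$
We omit the argument $z$ where it is clear.

**Lemma E.3.** *We have $-11\alpha B\le D\le0$. Moreover, $D=0$ wherever $\pi$ resets.*

*Proof.* By (6), the update defining $V$ is dominated by the update defining $U$. Hence $V\le U$.

For the other direction, let $G=(1+4\alpha)V+3\alpha B$. Take $s\in K$ with $V(s)<2B$, and let $z=(s,\pi(s))$. Lemma D.1(1) and (6) give
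$$V(s)\ge1+\gamma\widehat P_z^\circ V-\kappa. \tag{8}$$
Consequently,
$$\begin{aligned}1+\kappa+\alpha+\gamma\widehat P_z^\circ G&\le1+\kappa+\alpha+(1+4\alpha)(V(s)-1+\kappa)+3\alpha B\gamma\\&=G(s)-(1-4\alpha)\kappa\le G(s).\end{aligned}$$
Lemma D.1(2) gives $U\le G\le V+11\alpha B$. Finally, both plans equal $B$ at $g$, and $V(s)=2B$ forces $U(s)=2B$. ∎

Let $b$ be a tape block of $z$ with entries $x_1,\dots,x_n$. For a function $f$ with values in an interval of length at most 1, define
$$\Lambda_b(f)=\exp\Big(\sum_{i=1}^n\big(P_zf-f(x_i)\big)-n\operatorname{Var}_{P_z}f\Big).$$
For fixed $f$, we have $\mathbb E\Lambda_b(f)\le1$, because $e^y\le1+y+y^2$ for $y\le1$. For a pair with $n(z)>0$ and selected block $b$, define its *overfitting* in this round by
$$\zeta(z)=\frac{\ln_+\Lambda_b(\lambda U)+\alpha\ln_+\Lambda_b(D/B)}{n(z)},\qquad \ln_+=\max\{0,\ln\}. \tag{9}$$
The factor $\alpha$ in the second term will pay for describing the mismatches.

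**Lemma E.4.** *Outside one exceptional event per round, a timeout implies $\sum\zeta(z)\ge\alpha^2m/4$, where the sum is over the non-reset steps of the round.*

*Proof.* Consider a non-reset pair $z=(s,\pi(s))$ with $n(z)>0$. Since $(1-\gamma)2B\le2w/\lambda$ and $\kappa\le\alpha+\alpha w/\lambda$, inequality (8) gives
$$\widehat P_z^\circ V-V(s)\le-1+\alpha+3w/\lambda.$$
Lemma D.1(1) gives $U(s)\le1+\kappa+\alpha+\gamma\widehat P_z^\circ U$. Subtracting this from (8) and using $D\le0$, we obtain
$$\widehat P_z^\circ D-D(s)\le2\kappa+\alpha\le3\alpha+w/\lambda.$$
Now use $V=U+D$ and (9) to pass from $\widehat P_z^\circ$ to $P_z$. With variances taken under $P_z$,
$$P_zV-V(s)\le-1+\alpha+\lambda\operatorname{Var}U+\frac{\operatorname{Var}D}{B}+\frac{3w+\zeta}{\lambda}, \tag{10}$$
$$P_zD-D(s)\le3\alpha+\frac{\operatorname{Var}D}{B}+\frac{w+\zeta}{\lambda}. \tag{11}$$

We absorb the variances with the concave potential
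$$\Phi=\phi_1(V)+\phi_2(D),\qquad\phi_1(x)=x-2\lambda x^2,\qquad\phi_2(x)=x-4x^2/B.$$
On the ranges of $V$ and $D$, we have $\phi_1'\in[1-8\alpha,1]$ and $\phi_2'\in[1,2]$. The values of $\Phi$ lie in an interval of length $3B$. Since $\phi_1$ and $\phi_2$ are concave quadratics,
$$\begin{aligned}P_z\Phi-\Phi(s)\le{}&\phi_1'(V(s))\,(P_zV-V(s))+\phi_2'(D(s))\,(P_zD-D(s))\\&-2\lambda\operatorname{Var}V-\frac4B\operatorname{Var}D.\end{aligned}$$
Insert (10) and (11), and use $\operatorname{Var}U\le2\operatorname{Var}V+2\operatorname{Var}D$. The variance terms sum to at most $(2\lambda-1/B)\operatorname{Var}D\le0$. Hence
$$P_z\Phi-\Phi(s)\le-1+15\alpha+(5w+3\zeta)/\lambda.$$
Replacing $P$ by the actual kernel adds at most $3B\eta\le\alpha$.

For resets, use $V(s_0)\le2B-1$ and Lemma E.3. A reset at $g$ increases $\Phi$ by at most $B-1$. Any other reset decreases $\Phi$ by at least $1-8\alpha$.

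Let $y=5w+3\zeta$ at non-reset steps, $y=\alpha$ at resets from $g$, and $y=0$ at other resets. Put $\Psi=1+\lambda(\Phi-\inf\Phi)\in[1,1+3\alpha]$. In all three cases, the next state $s'$ satisfies
$$\mathbb E[\Psi(s')\mid\text{history}]\le\Psi(s)-\lambda(1-16\alpha)+y\le\Psi(s)\,e^{-\lambda(1-19\alpha)+y}.$$

The functions $\Psi,w,\zeta$ are determined at the start of the round. Thus $\Psi\cdot\exp(\lambda(1-19\alpha)k-\sum y)$, evaluated after $k$ steps, is a nonnegative supermartingale. We stop it at the end of the round, or just before a pair with $n(z)=0$ is used. Such a pair causes an abort, so it does not occur in a timeout.

By Markov's inequality, outside an exceptional event a timeout satisfies
$$\lambda(1-19\alpha)M\le\sum y+\iota+1\le\alpha m+5+3\sum\zeta+\iota+1.$$
The left side is at least $\alpha m(1-19\alpha)(1+25\alpha)\ge\alpha m(1+\alpha)$. Therefore $3\sum\zeta\ge\alpha^2m-\iota-6\ge\frac34\alpha^2m$. ∎

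### E.5 The total overfitting is small

We first count visits. A pair stays at a level with block size $n$ while its number of observations ranges over an interval of length $4n$. A single round visits it at most $1/w\le n$ times. Hence
$$\text{the rounds that begin with } n(z)=n>0 \text{ visit } z \text{ at most } 5n \text{ times in total.} \tag{12}$$
Similarly, the rounds that begin with $n(z)=0$ visit $z$ at most $2n_0$ times in total.

**Lemma E.5.** *Outside exceptional events, the sum of $\zeta(z)$ over the non-reset steps with $n(z)>0$ in the first $N$ rounds is at most $100SA\iota^3+\alpha^2mN/10$.*

*Proof.* *Step 1: a finite set of goals.* Let $\mathcal H$ consist of $\mathcal S^\star$ and all states $x$ with $P_t(x\mid z)\ge\xi^{-10}$ for some $t\le T$ and $z\in\mathcal Z$. This set is deterministic, and $|\mathcal H|+1\le\xi^{12}$.

At each step, the probability of revisiting a state outside $\mathcal H$ is at most $T\xi^{-10}$. Outside one exceptional event, every candidate therefore lies in $\mathcal H\cup\{\bot\}$.

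*Step 2: scripts.* The *short script* of the run lists, in order, each addition of a state to $K$ and each increase of some $n(z)$. The *long script* also lists each mismatch, with its pair, tape position and actual successor. All successors outside $\mathcal H$ are recorded by one common symbol, whose boundary value is $2B$.

During the first $N$ rounds, the two scripts have lengths at most
$$k_0=SA\iota\qquad\text{and}\qquad k_1=2k_0+2\eta NM,$$
respectively. Including a blank symbol, the alphabet has size at most $\xi^{16}\le e^{2\iota}$. There are thus at most $e^{2\iota k}$ scripts of length at most $k$. We consider only scripts that can occur, and each of them has at most $3T+1\le\xi$ prefixes.

A prefix of a short script determines $K$ and $n$. Together with the goal, the coins and the selected tape blocks, it determines $U$. A prefix of a long script determines $V$ as well, since it says which tape entries to overwrite.

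*Step 3: decoupling for a fixed script.* Fix a script $\omega$ and a block $b$ of a pair $z=(s,a)$. Using the frozen plans of Lemma D.1(3), define
$$f_b^\omega=1+\sum\Lambda_b(\lambda U^{s,v})\qquad\text{if }\omega\text{ is short},$$
$$f_b^\omega=1+\sum\Lambda_b\big(\operatorname{clip}((V^{s,v'}-U^{s,v})/B)\big)\qquad\text{if }\omega\text{ is long}.$$
Here clip truncates to $[-1,0]$. The sums run over prefixes of $\omega$ with $s\in K$, goals in $(\mathcal H\cup\{\bot\})\setminus K$, and frozen values in $\mathbb V$.

For fixed $\omega$, these are functions of the tapes and the coins. The frozen plans use no block or coin at $s$, and they use only selected blocks elsewhere. Since $|\mathbb V|\le\xi$, Lemma D.2 applies with $Q=\xi^{16}\le e^{2\iota}$ and $|\mathcal B|\le2k_0$. Denote its quantiles by $u_b^\omega$.

Take $x=3\iota k$ in Lemma D.2 and a union bound over scripts. Outside two exceptional events,
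$$\sum_bu_b^\omega\le16\iota k_0+18\iota^2k\le19\iota^2k \tag{13}$$
holds for all short scripts of length at most $k=k_0$, and for all long scripts of length at most $k=k_1$.

*Step 4: the realized scripts.* Extend the coins of each round to all of $\mathcal Z$ by unused flips. They are independent of the entire tapes and of the scripts at the start of that round. By the first claim of Lemma D.2, outside exceptional events, $\ln f_b^\omega\le u_b^\omega$ in every round, for every block and both current scripts.

Extending a script only adds terms to $f_b^\omega$, so it can only increase $u_b^\omega$. Let $\omega_0$ and $\omega_1$ be the short and long scripts after the last round under consideration. By Lemmas D.1(3) and E.3, the actual values $\Lambda_b(\lambda U)$ and $\Lambda_b(D/B)$ occur among the terms for the current scripts. Hence, for the selected block $b$ of $z$,
$$n(z)\zeta(z)\le u_b^{\omega_0}+\alpha u_b^{\omega_1}.$$

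By (12) and (13), the sum in the lemma is at most
$$5\sum_b(u_b^{\omega_0}+\alpha u_b^{\omega_1})\le95\iota^2(k_0+\alpha k_1)\le100SA\iota^3+190\iota^2\alpha\eta NM.$$
Since $M\le2mB$, the choice of $\eta$ makes the last term at most $\alpha^2mN/10$. ∎

### E.6 Summary

We excluded at most

- $2SA\iota+1$ events in Section E.1;
- $T\bar H$ events in Lemma E.1;
- $2S^2\iota$ events in Lemma E.2;
- $T$ events in Lemma E.4;
- $4TSA\iota+3$ events in Lemma E.5.

There are at most $\xi^5$ in all, so their total probability is at most $\xi^{-3}\le\delta/T^2$. Assume that none occurs.

Lemmas E.1 and E.2 give part (a) of Definition 4.1. For part (b), suppose the run plays $N$ rounds. We count them by outcome.

- There are at most $S$ successes.
- Each abort accumulates weight at least 1. By (12) and the count following it, the total weight is at most $SA(2n_0+5n_0\iota)\le11SA\iota^2$.
- By Lemmas E.4 and E.5 and $\alpha^2m\ge\iota^3$, there are at most $400SA+N/2$ timeouts.

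Thus $N\le12SA\iota^2+N/2$, which contradicts $N=25SA\iota^2$. ∎

## F Proofs of Theorems 6.1 and 6.2

### F.1 Hard environments

We use the standard device of hiding one slightly better action behind a tree. For a size $S$, take a tree with root $s_0$, out-degree at most $A-1$, and $q=\lfloor S/3\rfloor$ leaves, all at depth $d_0=\lceil\log_{A-1}q\rceil\le L/2$. It can be built with at most $2q+d_0\le S-1$ nodes. Add one goal state $g$.

Actions move deterministically down the tree. Unused non-reset actions at internal nodes, and all non-reset actions at $g$, are self-loops. States outside the construction lead to $s_0$.

An *arm* is a leaf together with a non-reset action. There are $k=q(A-1)\ge\max\{2,SA/9\}$ arms. Pulling an arm either leads to $g$ or stays at the leaf. Put $\ell=L-d_0\in[L/2,L]$ and $\theta=40\varepsilon\le1/4$. Under the kernel $P^i$, arm $i$ succeeds with probability $1/\ell$, and every other arm succeeds with probability $(1-\theta)/\ell$. Then $g\in\mathcal S_L(P^i)$, and at most $S$ states are reachable.

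For $p,p'\in[(1-\theta)/\ell,\,1/\ell]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4\theta^2}{\ell}. \tag{14}$$

**Lemma F.1.** *No atlas is valid for two different kernels $P^i$.*

*Proof.* Suppose a policy reaches $g$ within $(1+\varepsilon)L$ under $P^i$. Let $C$ be its number of pulls until it reaches $g$, and let $C_{-i}$ count those on arms other than $i$. Exactly one pull succeeds, so $1=(\mathbb EC-\theta\,\mathbb EC_{-i})/\ell$. The expected hitting time is therefore at least $d_0+\mathbb EC=L+\theta\,\mathbb EC_{-i}$. It follows that $\mathbb EC_{-i}\le\ell/20$.

Let $a_1,a_2,\dots$ be the arms the policy would pull if every pull failed. The law of this sequence does not depend on $i$. It is infinite almost surely, since the policy reaches $g$ almost surely.

Put $r=\lfloor\ell/2\rfloor\ge\ell/4$. Given the sequence, each of its first $r$ pulls is made with probability at least $1/2$. Hence $\mathbb E|\{j\le r:a_j\ne i\}|\le\ell/10$. If this held for two values of $i$, adding the inequalities would give $r\le\ell/5$, which is impossible. ∎

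### F.2 Proof of Theorem 6.1

A segment lasts $2n$ steps, where $n=\lfloor\ell k/(64\theta^2)\rfloor\ge1$. Thus $n=\Theta(LSA/\varepsilon^2)$. Each segment has a special arm $i$, drawn uniformly and independently. We use two kinds of segment.

- An *abrupt* segment uses $P^i$ throughout.
- A *gradual* segment uses $(1-x_r)P^{i'}+x_rP^i$ at its $r$-th step, where $x_r=\min\{1,r/n\}$ and $i'$ is the previous special arm. For the first segment, $i'$ is arbitrary.

Set $x_r=1$ in abrupt segments, and condition on everything before the segment. In both cases, the success probabilities consist of a baseline that does not depend on $i$, plus $x_r\theta/\ell$ on arm $i$.

Let $\mathbb Q_i$ be the law of the interaction during the segment, and let $\mathbb Q_0$ be its law under the baseline alone. The chain rule and (14) give
$$\frac1k\sum_i\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le\frac{4\theta^2}{\ell}\cdot\frac{2n}{k}\le\frac18.$$
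By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. By Lemma F.1, at any step with $x_r=1$, the atlas is valid with probability at most $1/k+1/4\le3/4$.

Consider any fixed set of $n'$ such steps. The expected number of exploration steps among them is at least $n'/4$. This number is at most $n'$, so it is at least $n'/8$ with probability at least $1/7$. By averaging, the same holds for some fixed choice of the special arms. We now apply this to each item.

1. Use abrupt segments with sizes $S_1,\dots,S_F$. Truncate the sequence at $T$, or extend its last kernel up to $T$. We may take $n'=\min\{T,\sum_f2n_f\}$.
2. Use $F=1+\lfloor\Delta L/(80\varepsilon)\rfloor$ abrupt segments on the same tree. Each change has size at most $\theta/\ell\le80\varepsilon/L$, so the budget is respected. Apply item 1.
3. Use gradual segments on the same tree. The speed is at most $\theta/(\ell n)=O(\varepsilon^3/(L^2SA))$. If $T\ge2n$, at least $T/4$ steps have $x_r=1$. ∎

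### F.3 Proof of Theorem 6.2

The argument is a change of measure of the kind used in quickest detection [8]. Take the construction with $q=1$, so that there are two states and $\ell=L$. We may assume $n+1\le T^{1/4}$. Split time into $J=\lfloor T/(n+1)\rfloor$ windows of length $n+1$.

Let $E_j$ be the event that both of the following hold:

- at most $n$ of the atlases published before window $j$ are invalid for $P^1$;
- some atlas published in window $j$ is valid for $P^2$.

By Lemma F.1, each $E_j$ that occurs supplies an atlas that is invalid for $P^1$. Hence at most $n+1$ of these events occur. In the constant environment $P^1$, some $E_j$ therefore has probability at most $(n+1)/J\le2/\sqrt T$.

Now let the kernel change from $P^1$ to $P^2$ at the start of that window. Then $\mathcal E\le n$ implies $E_j$, so $E_j$ has probability at least $0.9$. Apply the chain rule up to the end of the window, followed by (14) and the data-processing inequality. For $T\ge200$, this gives
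$$\frac{4\theta^2(n+1)}{L}\ge0.9\ln\frac{\sqrt T}{2}-\ln2\ge0.2\ln T.$$
Since $\theta=40\varepsilon$, the claim follows. ∎
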